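# Near-Optimal Online Prediction on Graphs, Directed Graphs and Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Herbster, Lever and Pontil showed that a labelling with cut size $\Phi$ of a connected, unweighted, $n$-vertex graph can be predicted online with $O(\Phi\log(2+n/\Phi)+1)$ mistakes. On a particular graph this may exceed the optimum by a factor of order $\log n$. We give a deterministic, parameter-free, polynomial-time algorithm which comes within a factor $O(\log\log n)$ of *every* concave mistake bound that any algorithm attains on the given graph. The result holds for arbitrary weights, directed edges and hyperedges, and it tolerates label noise. If the order of the queries is known in advance, the factor becomes a constant. The spine is replaced by a distribution over shallow trees. We prove that a good distribution exists by turning any obstruction to it into a strategy for the adversary.

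## 1 Introduction

In online graph labelling, a learner is shown a graph whose vertices carry hidden labels in $\{-1,1\}$. Vertices are queried one at a time, and the learner guesses each label before seeing it. One seeks to bound the number of mistakes $M$ in terms of the cut size $\Phi(u)$ of the hidden labelling $u$.

Herbster, Lever and Pontil [11, Theorem 7] embed a connected unweighted graph into a path, its *spine*, and predict with the nearest labelled vertex on that path. They obtain

$$M=O\big(\Phi(u)\log(2+n/\Phi(u))+1\big).\tag{1}$$

This is tight for a path, but it treats every graph as though it were one. It also gives no guarantee for directed edges, which express implications between labels, or for hyperedges, which express agreement within a group [8].

We replace (1) by a bound adapted to the given structure. Let $\mathcal G$ be any weighted directed hypergraph. Suppose that some algorithm makes at most $B(\Phi(u))$ expected mistakes on each labelling $u$, where $B$ is concave. That algorithm may use unlimited computation and may know the order of the queries. Our algorithm knows neither $B$ nor the order, and achieves

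$$M=O\big(B(\Phi(u))\log\log n\big)$$

(Theorem 13). Given the order, it achieves $M=O(B(\Phi(u)))$ (Theorem 14).

The main step is a geometric inequality (Theorem 6). It says that a mistake bound controls the length of the greedy nearest-neighbour tree in every metric on the vertices. Duality converts this into a distribution over trees of depth $O(\log n)$ whose expected cut is within a constant of the mistake bound. Learning on such a tree costs the logarithm of its depth per cut edge.

**Previous work.** Fakcharoenphol and Kijsirikul [6] obtained a bound close to (1) by routing each query to an earlier one, and asked for an optimal algorithm on general graphs. Cesa-Bianchi, Gentile and Vitale [4] achieved optimality up to a constant on unweighted trees. Weighted trees are treated up to logarithmic factors in [17]. The closest result for general weighted graphs is the random spanning tree method of [5], which is optimal up to logarithmic factors in terms of the resistance-weighted cut. Bounds exploiting cluster structure appear in [9, 10, 12]. All these results concern undirected graphs. Prediction with a known order was studied in [2].

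Several of our tools are borrowed. Obtaining tree distributions from a statement about all metrics follows Räcke [16], and we compute them by the method of Carr and Vempala [3]. Bounding a greedy tree by packing numbers is standard for online Steiner trees [1]. Cutting along level sets and passing to connected components is familiar from [13]. Auxiliary trees of logarithmic depth, and the Halving analysis of a Markov random field, both appear in [11].

## 2 Preliminaries

Let $V$ be a set of $n\ge4$ vertices. A *trial sequence* is a finite sequence of pairs $(v_t,y_t)\in V\times\{-1,1\}$, in which vertices may repeat. For a labelling $u\in\{-1,1\}^V$ we write $L(u)=|\{t:y_t\ne u_{v_t}\}|$. The setting of [11] is $L(u)=0$.

**Definition 1.** *A directed hypergraph $\mathcal G=(V,E,w)$ has a nonempty set of edges $E$. Each edge $e$ has a rational weight $w_e>0$ and two nonempty, possibly overlapping, sets $e^+,e^-\subseteq V$. The pairs $(p,q)\in e^+\times e^-$ are its arcs. A labelling $u$ violates $(p,q)$ if $u_p=1$ and $u_q=-1$, and cuts $e$ if it violates an arc of $e$. The cut size $\Phi(u)$ is the total weight of the cut edges.*

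Undirected edges and hyperedges are the case $e^+=e^-$. For a tree $\mathcal T$ on $V$, we write $\Phi_{\mathcal T}(u)$ for the number of its edges whose ends disagree.

**Definition 2.** *A function $B:[0,\infty)\to[0,\infty)$ is attainable on $\mathcal G$ if, for every ordering of $V$, some randomised algorithm has the following property. For every $u$, when the vertices are presented in that order with labels $u$, its expected number of mistakes is at most $B(\Phi(u))$.*

Both constant labellings have cut size zero, so an attainable $B$ has $B(0)\ge1/2$. A nonnegative concave function on $[0,\infty)$ is nondecreasing.

This benchmark covers the usual minimax one. Let $\mathrm{opt}(k)$ be the optimal deterministic mistake bound [14] for the class $\{u:\Phi(u)\le k\}$. For $j=0,1,\dots$, run the optimal algorithm for the largest such class with $\mathrm{opt}\le2^j$, if there is one, until it exceeds $2^j$ mistakes. This attains $8\,\mathrm{opt}$. Our theorems therefore apply, up to a constant, with $B$ equal to the least concave majorant of $\mathrm{opt}$.

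We also use the Weighted Majority algorithm [15]. If an expert has prior probability $p$ and makes $\ell$ mistakes, that algorithm makes at most

$$\tfrac52\big(\log_2(1/p)+\ell\big)\tag{2}$$

mistakes.

In a pseudometric space, $\mathbb B(v,r)$ denotes a closed ball. A set is *$r$-separated* if its distinct points are at distance at least $r$. An *$r$-chain* is a sequence whose consecutive points are at distance at most $r$.

## 3 Limitations of predicting with a spine

The logarithm in (1) can be unnecessary even on a sparse graph of large diameter, while the spine algorithm still incurs it.

**Definition 3.** *The necklace of width $g\ge2$ has hubs $z_0,\dots,z_{2^g}$. Each two consecutive hubs are joined by $g$ internally disjoint paths of length two. All edges are undirected and have weight one.*

**Theorem 4.** *On a necklace, $B(t)=5t+8$ is attainable. For every spine, there is a labelling of cut size $2$ on which nearest-neighbour prediction can be forced to make $\log_3((n-1)/2)$ mistakes.*

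*Proof.* Take one expert for each labelling of the hubs, and let it label every other vertex as its left hub. Under the prior, the first hub is uniform and consecutive hubs disagree independently with probability $2^{-g}$. The expert agreeing with $u$ on the hubs has $s\le\Phi(u)/g$ sign changes, so its probability is at least $2^{-gs}/8$. It errs on at most $\Phi(u)$ vertices. The first claim follows from (2).

For the second, label one non-hub vertex $v$ with $1$ and all others with $-1$. Query $v$. Then, on the longer side of $v$ along the spine, query the vertices at distances $3^j,3^{j-1},\dots,1$, with $j$ as large as possible. Each has $v$ as its nearest labelled vertex. $\square$

Every edge of the necklace has effective resistance at least $1/2$, so the guarantee of [5] also carries a factor $\log n$ for small cuts. The resistance between $z_i$ and $z_j$ is $2|i-j|/g$, so the covering bound of [9] for the whole vertex set is $\Omega(\sqrt{2^g/g})$ for every nonzero cut.

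## 4 From mistake bounds to metrics

Fix $a\ge1$ and $\beta>0$. We extend the cost $a+\beta\Phi(u)$ from labellings to pseudometrics. A height function $x$ accounts for the directions of the edges.

**Definition 5.** *The volume $\mathrm{Vol}(d)$ of a pseudometric $d$ on $V$ is the minimum of $a\pi_0+\beta\sum_ew_e\pi_e$ over $x\in\mathbb R^V$ and $\pi_0,\pi_e\ge0$, subject to*

$$\begin{aligned}d(p,q)+x_p-x_q&\le\pi_0&&\text{for all }p,q\in V,\\ d(p,q)+x_p-x_q&\le\pi_e&&\text{for every edge $e$ and arc $(p,q)$ of $e$.}\end{aligned}\tag{3}$$

Volume is positively homogeneous and is at least the diameter of $d$. For $d_u(p,q)=|u_p-u_q|/2$, the choice $x=u/2$ gives

$$\mathrm{Vol}(d_u)\le2\big(a+\beta\Phi(u)\big).\tag{4}$$

We use the following absolute constants and scales, which we have not optimised:

$$m=3\cdot24^2,\quad K=18m,\quad A=6K,\quad c_1=64AK^2,\quad c_0=4A^3c_1,\quad r_i=A^{-i}.$$

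**Theorem 6.** *Suppose that $t\mapsto a+\beta t$ is attainable on $\mathcal G$. Then, for every pseudometric $d$ and every ordering $v_1,\dots,v_n$ of $V$,*

$$\sum_{t=2}^n\min_{s<t}d(v_s,v_t)\le c_0\,\mathrm{Vol}(d).$$

*Proof.* Take an optimal solution $(x,\pi)$ of (3). If $\pi_0=0$ then $d=0$, so we may rescale to $\pi_0=1$. Define

$$\delta(p,q)=d(p,q)+|x_p-x_q|.$$

Then $d\le\delta\le1$. Throughout this proof, balls, chains, separation and Lipschitz constants refer to $\delta$. On an arc $(p,q)$ of $e$, (3) gives $x_p-x_q\le\pi_e$, and hence

$$\delta(p,q)+2(x_p-x_q)=d(p,q)+x_p-x_q+2\max(x_p-x_q,0)\le3\pi_e.\tag{5}$$

**Definition 7.** *A function $\phi\in\mathbb R^V$ is admissible if it is $K$-Lipschitz and, on every arc $(p,q)$ of every edge $e$,*

$$2\delta(p,q)+\phi_p-\phi_q\le K\pi_e.\tag{6}$$

*The slice $S_i^\phi(p)$ is the set of vertices reachable from $p$ by an $r_i$-chain inside $\{q:|\phi_q-\phi_p|\le r_i\}$.*

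By (5), $12mx+h$ is admissible whenever $h$ is $5m$-Lipschitz. We first show that disjoint slices force mistakes. A single random labelling exploits all scales together, so the volume is paid only once.

**Lemma 8.** *Let $\phi$ be admissible. For each $i\ge0$, let $P_i\subseteq V$ be such that the slices $S_i^\phi(p)$, $p\in P_i$, are pairwise disjoint. Then $\sum_ir_i|P_i|\le c_1\mathrm{Vol}(d)$.*

*Proof.* Translate $\phi$ so that its minimum is uniform in $[0,1)$. This preserves admissibility and slices, and all values now lie in $[0,A)$. Let $P_i'$ consist of those $p\in P_i$ for which the fractional part of $\phi_p/r_i$ lies in $[1/4,3/4]$. Each $p$ qualifies with probability $1/2$, so we may fix a translation with

$$\sum_ir_i|P_i'|\ge\tfrac12\sum_ir_i|P_i|.\tag{7}$$

*The labelling.* For $i\ge-1$, the *level-$i$ intervals* are $[jr_i,(j+1)r_i)$, $j\in\mathbb Z$. Join $p$ and $q$ when $\delta(p,q)\le r_i$ and $\phi_p,\phi_q$ lie in the same level-$i$ interval. The connected components are the *level-$i$ cells*, and $Q_i(p)$ is the one containing $p$. The only cell of level $-1$ is $V$, and each level refines the previous one. For $i\ge0$ we have $Q_i(p)\subseteq S_i^\phi(p)$.

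Give each cell $Q$ of each level $i$ an independent uniform digit $b_i(Q)\in\{0,\dots,A-1\}$. Set

$$\tau_p=\sum_{i\ge-1}b_i(Q_i(p))\,r_{i+1},\qquad u_p=1\iff\phi_p>\tau_p.$$

Each threshold $\tau_p$ is uniform on $[0,A]$. We ignore the null event that one is an endpoint of an interval. The digits of levels below $j$ then determine the level-$j$ interval containing $\tau_p$.

We need the following observation.

$(*)$ *Suppose that $u_p=1$ and $u_q=-1$, that $p,q$ share a level-$(j-1)$ cell, and that $\phi_p,\phi_q$ lie in different level-$j$ intervals $I_p,I_q$. Then $\phi_q<\phi_p$, and one of $\tau_p,\tau_q$ lies in $[\phi_q,\phi_p]$.*

Indeed, both thresholds lie in one level-$j$ interval $J$, and the labels imply $I_q\le J\le I_p$ in the natural order. If $J<I_p$, then $\phi_q\le\tau_q<\phi_p$. Otherwise $I_q<J$, and $\phi_q<\tau_p<\phi_p$.

*Its cut size.* Call an arc $(p,q)$ *safe* if $\phi_q-\phi_p\ge\delta(p,q)$. A safe arc is never violated. If $\phi_p=\phi_q$, then $\delta(p,q)=0$, so its ends share all cells and have equal labels. Otherwise, let $j$ be the first level at which their intervals differ. Then $\delta(p,q)\le\phi_q-\phi_p<r_{j-1}$, so they share a level-$(j-1)$ cell, and $(*)$ excludes a violation.

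Fix an edge $e$ that has unsafe arcs, and let $Y$ be the set of their ends. By (6), every unsafe arc $(p,q)$ satisfies

$$\phi_q-\phi_p<\delta(p,q)<K\pi_e.$$

In particular $\pi_e>0$. If $(p,q)$ and $(p',q')$ are unsafe arcs of $e$, then $(p,q')$ and $(p',q)$ are also arcs of $e$. Adding (6) for these two gives

$$2\delta(p,q')+2\delta(p',q)\le2K\pi_e+(\phi_q-\phi_p)+(\phi_{q'}-\phi_{p'})\le4K\pi_e.$$

Thus $Y$ has diameter at most $\Delta=4K\pi_e$.

We claim that $e$ is cut with probability at most $K\Delta$. We may assume $\Delta\le1$, and choose $i$ with $r_{i+1}<\Delta\le r_i$. The set $\phi(Y)$ lies in an interval $I$ of length $K\Delta$, so $Y$ meets at most $K+1$ level-$i$ cells. Choose a representative of each. Thresholds within one such cell differ by less than $\Delta$.

Suppose that $p,q\in Y$ have $u_p=1$ and $u_q=-1$. If they share a level-$i$ cell, then $\phi_q-\Delta<\tau_p<\phi_p$. If not, their intervals first differ at some level $j\le i$, and $(*)$ places one of their thresholds in $I$. In both cases some representative has its threshold within $2\Delta$ of $I$. This has probability at most $(K+1)(K+4)\Delta/A\le K\Delta$, as claimed. Since $\pi_0=1$, it follows that

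$$\mathbb E\big[a+\beta\Phi(u)\big]\le4K^2\,\mathrm{Vol}(d).\tag{8}$$

*The mistakes.* We build an ordering that does not depend on the digits. For $i=0,1,\dots$, go through $P_i'$ and append $p$ if $Q_i(p)$ contains no vertex already listed. Let $n_i$ be the number appended at level $i$. Put all remaining vertices at the end.

The level-$i$ cells of the points of $P_i'$ are distinct, and each contains a vertex appended by level $i$. Hence $|P_i'|\le n_0+\dots+n_i$, and

$$\sum_ir_i|P_i'|\le2\sum_ir_in_i.\tag{9}$$

Let $p$ be appended at level $i$. The digits $b_j(Q_j(p))$, $j\ge i$, affect no earlier label. Condition on all other digits. With probability $r_i/A$, these place $\tau_p$ in the level-$i$ interval of $\phi_p$. In that case $u_p$ takes each value with conditional probability at least $1/4$. By (7) and (9), every algorithm therefore makes at least

$$\frac1{4A}\sum_ir_in_i\ge\frac1{16A}\sum_ir_i|P_i|$$

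expected mistakes. Attainability and (8) prove the lemma. $\square$

To find many disjoint slices, we need a Lipschitz function that varies at every scale. For $i\ge0$, let $X_i$ be an $r_i$-separated set of maximum size. For $v\in X_i$, let $C_i(v)$ be the set reachable from $v$ by an $r_{i+1}$-chain inside $\mathbb B(v,r_i/6)$. Call $v\in X_i$ *isolated* if $C_i(v)\subseteq\mathbb B(v,r_i/6-r_{i+1})$. In that case no $r_{i+1}$-chain from $v$ leaves $C_i(v)$.

**Lemma 9.** *There is a $5m$-Lipschitz function $h$ such that, for every $i$ and every non-isolated $v\in X_i$, at least $m/3$ intervals of length $r_{i+1}$ are needed to cover $h(C_i(v))$.*

*Proof.* Starting from $h_0=0$, we construct functions satisfying

$$|h_i(p)-h_i(q)|\le\delta(p,q)\quad\text{whenever }\delta(p,q)\le r_i.\tag{10}$$

Given $h_i$, write $R=r_{i+1}$, so that $r_i/6=18mR$. For each non-isolated $v\in X_i$ with $|h_i-h_i(v)|<mR$ throughout $C_i(v)$, set

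$$h_{i+1}(p)=\max\{h_i(p),\ h_i(v)+2mR-\delta(v,p)\},\qquad p\in C_i(v).$$

These sets are disjoint. Elsewhere put $h_{i+1}=h_i$.

A value increases by at most $3mR$, and only at points within $3mR$ of the corresponding $v$. Every point within $R$ of such a point also lies in $C_i(v)$. So a pair at distance at most $R$ is either unchanged or lies in one $C_i(v)$, where $h_{i+1}$ is the maximum of two functions that are $1$-Lipschitz on that pair. This proves (10) for $i+1$.

Every non-isolated $v$ now has a point $p\in C_i(v)$ with $|h_{i+1}(p)-h_{i+1}(v)|\ge mR$. If $C_i(v)$ was not modified, this held already. If it was, take a point of $C_i(v)$ farther than $3mR$ from $v$; its value is unchanged.

Let $h=\lim h_i$. Then

$$0\le h-h_i\le3m\sum_{j>i}r_j\le4mr_{i+1}.$$

If $r_{i+1}<\delta(p,q)\le r_i$, this and (10) give $|h(p)-h(q)|\le5m\,\delta(p,q)$. Points at distance zero have equal values by (10).

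Finally, suppose that $t$ intervals of length $R=r_{i+1}$ cover $h(C_i(v))$. Since $0\le h-h_{i+1}\le R$, some $t$ intervals of length $2R$ cover $h_{i+1}(C_i(v))$. Along a chain from $v$ to $p$, the function $h_{i+1}$ crosses a segment of length $mR$ in steps of at most $R$. So $t$ intervals of length $3R$ cover that segment, and $t\ge m/3$. $\square$

We return to the theorem. Consider the admissible functions $\phi^0=12mx$ and $\phi^1=12mx+h$, and the convergent sum $\Sigma=\sum_{i\ge0}r_i|X_i|$.

Call $v\in X_i$ *narrow for $\phi$* if some $p\in C_i(v)$ has $S^\phi_{i+2}(p)\subseteq\mathbb B(v,r_i/3)$. Call it *wide* if it is narrow for neither $\phi^0$ nor $\phi^1$, and let $W_i$ be the set of wide points. The balls $\mathbb B(v,r_i/3)$, $v\in X_i$, are at mutual distance at least $r_i/3$. For each of the two functions, we may therefore apply Lemma 8 with $P_{i+2}$ containing one such $p$ for each narrow $v\in X_i$. This gives

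$$\sum_ir_i|X_i\setminus W_i|\le2A^2c_1\mathrm{Vol}(d).\tag{11}$$

Now let $v\in W_i$, and write $r=r_i$ and $\rho=r_{i+2}$. An isolated point is narrow, by taking $p=v$, so Lemma 9 applies to $v$. For $s\in\{0,1\}$, choose a maximal set $Z^s\subseteq C_i(v)$ whose $\phi^s$-values are pairwise at least $(K+2)\rho$ apart. As $h=\phi^1-\phi^0$, the set $h(C_i(v))$ is covered by $|Z^0||Z^1|$ intervals of length $4(K+2)\rho\le r_{i+1}$. Hence $|Z^0||Z^1|\ge m/3$, and $|Z^s|\ge24$ for some $s$.

Consider the slices $S^{\phi^s}_{i+2}(p)$, $p\in Z^s$. Values of $\phi^s$ on different slices are at least $K\rho$ apart, so the slices are at mutual distance at least $\rho$. Each contains a $\rho$-chain that starts in $\mathbb B(v,r/6)$ and leaves $\mathbb B(v,r/3)$. For every integer $0\le j<r/(12\rho)$, that chain has a point whose distance from $v$ lies in

$$\big(r/6+2j\rho,\ r/6+(2j+1)\rho\big].$$

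Consequently $\mathbb B(v,r/3)$ contains a $\rho$-separated set of size $24r/(12\rho)=2r/\rho$. Taking the union over $v\in W_i$ gives $r_{i+2}|X_{i+2}|\ge2r_i|W_i|$. Thus $\sum_ir_i|W_i|\le\Sigma/2$, and (11) yields

$$\Sigma\le4A^2c_1\mathrm{Vol}(d).$$

The vertices $v_t$ with $\min_{s<t}d(v_s,v_t)\in(r_{i+1},r_i]$ form an $r_{i+1}$-separated set. The sum in the theorem is therefore at most $\sum_ir_i|X_{i+1}|\le A\Sigma\le c_0\mathrm{Vol}(d)$. $\square$

## 5 A shallow tree embedding

Let $D=\lceil\log_2n\rceil+1$. A rooted tree on $V$ is *shallow* if its depth is at most $D$. Given an ordering of $V$, a rooted tree is *increasing* if every parent precedes its children. As with a spine, the edges of these trees need not belong to $\mathcal G$.

**Theorem 10.** *There is a deterministic polynomial-time procedure which, given $\mathcal G$ and rationals $a\ge1$, $\beta>0$, either fails or returns a distribution $\mu$ on polynomially many shallow trees such that*

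$$\mathbb E_{\mathcal T\sim\mu}\Phi_{\mathcal T}(u)\le8c_0\big(a+\beta\Phi(u)\big)\quad\text{for every }u.\tag{12}$$

*It does not fail if $a+\beta t$ is attainable. The same holds with increasing trees for any given ordering.*

*Proof.* Write $d(\mathcal T)$ for the total $d$-length of the edges of $\mathcal T$. We first construct, for any $d$, a tree that satisfies $d(\mathcal T)\le3c_0\mathrm{Vol}(d)$ if $a+\beta t$ is attainable. For increasing trees, attach each vertex to its nearest predecessor and apply Theorem 6.

For shallow trees, let $\Delta$ be the diameter of $d$, and let $Y_0$ consist of an arbitrary root. For $j=1,\dots,D-1$, extend $Y_{j-1}$ to $Y_j$ by repeatedly adding a vertex farther than $2^{-j}\Delta$ from all those present, until none remains. Attach each new vertex to its nearest point in $Y_{j-1}$. This edge has length at most $2^{1-j}\Delta$, which is less than twice the distance to the previously inserted vertices. Attach each remaining vertex to its nearest point in $Y_{D-1}$, at cost at most $\Delta/n$. By Theorem 6, $d(\mathcal T)\le2c_0\mathrm{Vol}(d)+\Delta\le3c_0\mathrm{Vol}(d)$.

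Let $\Pi$ be the polytope of triples $(d,x,\pi)$ in which $d$ is a pseudometric, $x$ vanishes at a fixed vertex, $\pi\ge0$, (3) holds, and $a\pi_0+\beta\sum_ew_e\pi_e\le1$. Add the constraint $d(\mathcal T)\ge4c_0$ for every tree of the required kind.

We use the ellipsoid method in the following form [7, Chapter 6]. Given a separation oracle for a polytope whose inequalities have polynomial bit length, it finds in polynomial time either a feasible point or an infeasible list of inequalities returned by the oracle.

At a point outside $\Pi$, return a violated constraint of $\Pi$. At a point of $\Pi$, construct the tree above. Return its constraint if it is violated, and otherwise fail. Since $\mathrm{Vol}(d)\le1$ on $\Pi$, failure is impossible when $a+\beta t$ is attainable.

If the run does not fail, it produces polynomially many trees $\mathcal T_j$ with $\max_\Pi\min_jd(\mathcal T_j)<4c_0$. By linear programming duality, we can compute a distribution $\mu$ on them with $\mathbb E_\mu d(\mathcal T)\le4c_0$ throughout $\Pi$. By homogeneity, $\mathbb E_\mu d(\mathcal T)\le4c_0\mathrm{Vol}(d)$ for every $d$. Taking $d=d_u$ and using (4) gives (12). $\square$

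Next we remove the parameter $\beta$. Let $w(E)$ be the total weight and $w_{\min}$ the least weight. For each power of two $a<n$, run the procedure with $\beta=2^j/w(E)$, $j=0,1,\dots$, up to the first value that is at least $n/w_{\min}$. Let $\mu_a$ be the first distribution returned, if there is one. For $a\ge n$, let $\mu_a$ be concentrated on a star rooted at the first vertex. All of this takes polynomial time.

**Lemma 11.** *Let $B$ be concave and attainable, and let $a\ge1$ be a power of two with $a\ge B(\Phi(u))$. Then $\mu_a$ exists and $\mathbb E_{\mu_a}\Phi_{\mathcal T}(u)\le24c_0a$.*

*Proof.* This is immediate for $a\ge n$. Otherwise put $k=\Phi(u)$. If $k>0$, concavity gives $B(t)\le a+at/k$ for all $t$. In every case $a+nt/w_{\min}$ is attainable, because $B(0)\le a$ and an ordering allows at most $n$ mistakes.

So some $\beta\le n/w_{\min}$ makes $a+\beta t$ attainable and satisfies $\beta k\le a$. Round it up to a tested value $\beta'$. The procedure succeeds at $\beta'$, and $\beta'k\le\max(2a,1)=2a$. The first successful value is no larger, so (12) gives the claim. $\square$

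## 6 Predicting with shallow trees

Each shallow tree $\mathcal T$ defines a Markov random field. The root has a uniform label, and the label changes across each edge independently with probability $1/(8D)$. Each observation of a vertex reports its label, flipped independently with probability $1/8$.

Given a distribution $\mu$ on shallow trees, the *tree vote* stores only the trials on which it has erred. For each tree, it computes the distribution of the next observation conditional on the stored ones. It averages these distributions with the fixed weights $\mu$, and predicts a label of average probability at least $1/2$. Put $\lambda=\log_2(8D)=O(\log\log n)$.

**Lemma 12.** *For every trial sequence and every labelling $u$, the tree vote satisfies*

$$M\le2\lambda\,\mathbb E_\mu\Phi_{\mathcal T}(u)+6L(u)+2.$$

*Proof.* Let $Z_{\mathcal T}$ be the probability of the stored observations under $\mathcal T$. A mistake multiplies these numbers by factors whose $\mu$-average is at most $1/2$. By Jensen's inequality, $\mathbb E_\mu\log_2Z_{\mathcal T}\le-M$.

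The paths from the stored vertices to the root contain at most $DM$ edges. Restricting to the event that the field agrees with $u$ at the root and along these paths gives

$$Z_{\mathcal T}\ge\tfrac12\,(8D)^{-\Phi_{\mathcal T}(u)}\Big(1-\frac1{8D}\Big)^{DM}8^{-L(u)}\Big(\frac78\Big)^M.$$

Since $(1-1/(8D))^D\ge7/8$, we obtain

$$\big(1-2\log_2\tfrac87\big)M\le1+\lambda\,\mathbb E_\mu\Phi_{\mathcal T}(u)+3L(u).$$

The coefficient on the left exceeds $1/2$. $\square$

The full algorithm runs in phases $a=1,2,4,\dots$, skipping those for which $\mu_a$ does not exist. Phase $a$ starts a fresh tree vote with $\mu_a$, and ends when that vote has made more than $200c_0\lambda a$ mistakes. This gives the main result.

**Theorem 13.** *There is an absolute constant $C$ with the following property. On every weighted directed hypergraph, for every concave attainable $B$, every trial sequence and every labelling $u$, the deterministic polynomial-time algorithm above satisfies*

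$$M\le C\big(B(\Phi(u))\log_2\log_2n+L(u)\big).\tag{13}$$

*A randomised version satisfies (13) in expectation for each fixed trial sequence, and uses $O(\log n)$ arithmetic operations per trial after polynomial-time preprocessing.*

*Proof.* Let $a^*$ be the least power of two that is at least $\max\{1,B(\Phi(u)),L(u)/\lambda\}$. By Lemmas 11 and 12, phase $a^*$ exists and never ends. Summing over the phases gives $M=O(\lambda a^*)$, which is (13) because $B\ge1/2$.

The randomised version uses a single tree in each phase, drawn independently from $\mu_a$. For $a\ge a^*$, Markov's inequality gives $\Phi_{\mathcal T}(u)\le96c_0a$ with probability at least $3/4$. In that event the phase never ends, by Lemma 12. Phase $2^ja^*$ is thus reached with probability at most $4^{-j}$, and $\mathbb EM=O(\lambda a^*)$.

To implement the vote, store at each vertex the likelihood of the observations in its subtree, given each of its two labels. A new observation changes these positive numbers only along one path to the root. Each is updated by dividing out one old factor and multiplying by the new one. A tentative update gives the required conditional probability. Each tree therefore costs $O(D)$ operations per trial. $\square$

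When the order is known, depth plays no role and the factor $\log\log n$ disappears.

**Theorem 14.** *Suppose that the vertices are presented once each, in an order announced in advance, with labels $u$. A deterministic polynomial-time algorithm makes $O(B(\Phi(u)))$ mistakes for every concave attainable $B$, on every weighted directed hypergraph.*

*Proof.* Use distributions $\mu_a$ on increasing trees. For $t\ge2$, predict the $\mu_a$-majority of the labels of the parents of $v_t$, all of which have been revealed. A mistake means that the edge from $v_t$ to its parent is cut with probability at least $1/2$. Phase $a$ therefore makes at most $1+2\,\mathbb E_{\mu_a}\Phi_{\mathcal T}(u)$ mistakes. Apply Lemma 11 and the same phases, with $\lambda$ replaced by $1$. $\square$

We note two consequences of Theorem 13.

First, on a connected unweighted graph, apply Weighted Majority to our algorithm and the spine algorithm. By (2), when $L(u)=0$ the combination makes

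$$O\Big(\min\big\{B(\Phi(u))\log\log n,\ \Phi(u)\log(2+n/\Phi(u))+1\big\}\Big)$$

mistakes. This is never worse in order than (1). On the necklace it is $O((\Phi(u)+1)\log\log n)$.

Second, represent a partial order by unit-weight arcs $(p,q)$ for $p<q$, and let $N$ be the number of monotone labellings. The Halving algorithm attains $B(t)=\log_2N+nt$. Hence, in polynomial time, we obtain $M=O(\log N\log\log n+L(u))$ for every monotone $u$.

## 7 Conclusion

Every attainable concave mistake bound on a weighted directed hypergraph is matched, up to a constant, by the expected cuts of efficiently computable distributions over shallow trees. Prediction on these trees loses a factor $O(\log\log n)$, where the spine can lose a factor of order $\log n$. With a known order, increasing trees lose only a constant.

The comparison is with concave functions of the cut size, and does not cover bounds that depend on finer features of the labelling or on the set of queried vertices. The constants are large, and the preprocessing is much slower than building a spine. We have not determined whether the factor $\log\log n$ can be removed for directed hypergraphs when the order is unknown.
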